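# The construction of unconditional bases of single neurons for Schwartz activation functions with nonzero integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $b$ be a real Schwartz function on $\mathbb R^s$ with nonzero integral, for instance the Gaussian or the bell-shaped function built from the logistic sigmoid. For each $r>0$ and $1\le p\le\infty$ we construct a system of translates and dilates of $b$ in which every function of the Besov space $B^r_{p,q}$, $1\le q\le\infty$, has exactly one expansion with coefficients in a weighted sequence space. The two norms are equivalent, so for $p,q<\infty$ the individual neurons form an unconditional basis. Direct and inverse approximation theorems follow. For $b\ge0$, the Sobolev space $H^r$ has a Riesz basis of neurons if and only if $r>0$.

**AMS subject classifications:** 41A25, 41A30, 42C40, 46B15

**Key words:** neural network, bell-shaped function, Gaussian function, unconditional basis, Besov space

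## 1. Introduction

A network with one hidden layer, scalar inner weights and activation function $b:\mathbb R^s\to\mathbb R$ has the form

$$\sum_j c_j\,b\Big(\frac{x-x_j}{w_j}\Big),\qquad c_j\in\mathbb R,\quad x_j\in\mathbb R^s,\quad w_j>0. \tag{1}$$

We call $b((\cdot-x_j)/w_j)$ a *neuron* of *width* $w_j$. Such networks are dense under weak assumptions. The quantitative theory asks how many neurons are needed and how the coefficients reflect the target function.

Cardaliaguet and Euvrard [5] gave explicit network operators for bell-shaped $b$, and Anastassiou [1] estimated their errors for compactly supported $b$. Chen and Cao [6] treated the Gaussian $g_d(x)=(\sqrt\pi d)^{-1}e^{-x^2/d^2}$. For bounded continuous $f$, $0<\alpha<1$, $n^\alpha>2$, $d=n^{-\alpha/2}$ and $|x|\le n$, they proved

$$\Big|f(x)-\sum_{|k|\le n^2+n^\alpha}\frac{f(k/n)}{n^\alpha}\,g_d\Big(\frac{nx-k}{n^\alpha}\Big)\Big|\le 2\omega(f;n^{\alpha-1})+12n^{-\alpha/2}\|f\|_\infty .$$

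Their closing remarks point to general decaying bell-shaped activations in any dimension.

The last term arises because the operator does not reproduce constants. It is made small by letting more and more neurons overlap, as in [2, 13]. Multiscale constructions give atomic decompositions (Meyer [14]) and wavelet rates of approximation (Hangelbroek and Ron [11]), but they draw on redundant families of neurons.

The work closest to ours is that of Petrushev [15] and Kyriazis and Petrushev [12]. For smooth, rapidly decaying $b$ they constructed unconditional bases in which each element is a linear combination of a fixed number of neurons. Bases of *single* bumps are classical for interpolating refinable functions such as the hat function [9, 17]. They rest on the refinement equation, which a general activation does not satisfy.

We show that redundancy is unnecessary. **Every real Schwartz function $b$ with $\int b\ne0$ generates a basis of single neurons, in every dimension and for every positive smoothness.** Given $r>0$ and $1\le p\le\infty$, we find an integer $M\geq 2$ and finite sets $\Phi,\Psi$ of neurons such that each $f\in B^r_{p,q}(\mathbb R^s)$ has a unique stable expansion

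$$f(x)=\sum_{\varphi\in\Phi}\sum_{k\in\mathbb Z^s}c_{0,k,\varphi}\,\varphi(x-k)+\sum_{l\ge1}\sum_{\psi\in\Psi}\sum_{k\in\mathbb Z^s}c_{l,k,\psi}\,\psi(M^lx-k). \tag{2}$$

We assume no symmetry, positivity, compact support or polynomial reproduction.

The proof is by successive interpolation, where the neurons of each level are annihilated by the interpolation functionals of all earlier levels. As usual for multiscale bases [7], stability requires the residuals to decay faster than the functionals grow. For $r\le s/p$ point values cannot serve as functionals. The main work is to construct a functional that is spread over many nodes and still annihilates enough single neurons.

Section 2 treats interpolation away from the nodes of the previous level, and Section 3 treats interpolation near them. Section 4 proves the expansion theorem and its consequences. Section 5 contains examples and remarks.

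## 2. Interpolation on unions of cubes

Fix a real Schwartz function $b$ with $\int b\neq0$, and fix $r>0$ and $1\le p\le\infty$, with conjugate exponent $p'$. After a translation and a normalization, $b(0)=1$. Distances are taken in the maximum norm, and $Q(x,\delta)=x+[-\delta,\delta]^s$.

Three large integers $\nu,m,R$ will be chosen **in this order**, with $R$ even. Put

$$M=R^\nu,\qquad W=M/R^2,\qquad L=R^{3\cdot2^s+1},\qquad H=RL .$$

We use the following conventions.

- Constants $C$, and those in $O(\cdot)$, may depend on every parameter except $R$.
- The letter $\kappa$ denotes exponents depending only on $s,p,r$, and **not on $\nu$ or $m$**. We write $A\lesssim A'$ for $A\le CR^\kappa A'$.
- *Polynomially bounded* means at most $CR^C$.
- $\|f\|_{w,E}=\max_{|\alpha|\le m}\sup_E w^{|\alpha|}|\partial^\alpha f|$. We omit $E$ when $E=\mathbb R^s$.

Fix a smooth $0\le\theta\le1$, equal to $1$ on $Q(0,1/4)$ and supported in $Q(0,1/2)$. Let $b_R=b\,\theta(\cdot/R)$. Every Schwartz seminorm of $b-b_R$ is $O(R^{-A})$ for every $A$. Until the last step in the proof of Theorem 1, neurons are formed from $b_R$. A neuron of width $w$ is then supported in a cube of side $Rw$.

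A *mask* is a real family $(a_y)_{y\in S}$, with $S\subset\mathbb Z^s\cap Q(0,M/R)$, whose symbol $\hat a(\xi)=\sum a_ye^{iy\cdot\xi/M}$ satisfies

$$|\hat a(\xi)|\le M^{k_0},\qquad |\hat a(\xi)-1|\le C|\xi|(1+|\xi|)^{k_0-1}. \tag{3}$$

Here $k_0\ge1$ is an integer depending only on $s,p,r$.

**Lemma 1.** *A mask determines a distribution $u$ with $u(1)=1$ such that the functionals $u_y(f)=u(f(\cdot+y))$ satisfy*

$$|u_y(f)|\le C\|f\|_{C^{k_0+s+1}(Q(y,1/4))},\qquad u_z(f(M\cdot))=\sum_{y\in S}a_y\,u_{Mz+y}(f). \tag{4}$$

*For fixed $S$ and fixed constants in (3), $u(f)$ depends continuously on the mask.*

**Proof.** Consider $\prod_{n\ge0}\hat a(\xi/M^n)$. For $M^j\le|\xi|<M^{j+1}$, use the first bound in (3) when $n<j$ and the second when $n\ge j$. This bounds all partial products by $C(1+|\xi|)^{k_0}$, and they converge locally uniformly.

Hence the infinite convolution of the measures $\sum a_y\delta_{y/M^n}$, $n\ge1$, converges to a distribution $u$ supported in $Q(0,2/R)$. Fourier inversion with a fixed cutoff gives the estimate. The product gives the identity, and dominated convergence gives continuity. □

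In particular,

$$u_y(f)=f(y)+O\big(w^{-1}\|f\|_{w,Q(y,1)}\big),\qquad w\ge1. \tag{5}$$

We say that $v$ *interpolates* $f$ at $y$ if $u_y(v)=u_y(f)$.

**Lemma 2.** *Let $0\le k<m$ and $1\le\delta\le w$. Let $D$ be a cube of side $O(\delta)$ containing $Q(y+\delta\alpha,1)$ for all multi-indices $|\alpha|\le k$. Then*

$$\|F\|_{\delta,D}\le C\Big(\max_{|\alpha|\le k}|u_{y+\delta\alpha}(F)|+(\delta/w)^{k+1}\|F\|_{w,D}\Big).$$

**Proof.** Let $P$ be the Taylor polynomial of $F$ of degree $k$ at $y$. The last term bounds $\|F-P\|_{\delta,D}$. In the variable $(x-y)/\delta$, the map $P\mapsto(x\mapsto u_x(P))$ is the identity plus a bounded nilpotent map, so it has a bounded inverse. Finally, the points $\alpha$ with $|\alpha|\le k$ are unisolvent for polynomials of degree $k$. □

The next lemma is a form of the maximal volume principle; see [10].

**Lemma 3.** *Let $A$ be a finite real matrix and $\eta>0$. There is an invertible square submatrix, possibly empty, with the following property. Suppose that $\xi=Ac+\xi'$, that $\tilde c$ is supported on the selected columns, and that $A\tilde c=\xi$ on the selected rows. Then*

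$$\|\tilde c\|_{\ell^\infty}\le\|c\|_{\ell^1}+\eta^{-1}\|\xi'\|_{\ell^1},\qquad \|\xi-A\tilde c\|_{\ell^\infty}\le\eta\|c\|_{\ell^1}+\|\xi'\|_{\ell^1}.$$

**Proof.** Maximize $\eta^{-d}|\det A'|$ over all $d\times d$ submatrices $A'$, $d\ge0$, and apply Cramer's rule.

Replacing a column shows that every column of $A$ is interpolated with coefficients of modulus at most $1$. Adding a row and a column shows that the resulting error is at most $\eta$. Deleting a row and a column bounds the entries of $(A')^{-1}$ by $\eta^{-1}$. Replacing a row bounds the Lagrange vectors by $1$. The assertions follow by linearity. □

Call the cubes $L(j+[0,1]^s)$, $j\in\mathbb Z^s$, *tiles*. For a tile $Q$, let $Q^*$ be its $2^{s+2}L$-neighbourhood.

**Lemma 4.** *Let $\Omega$ be a union of tiles. There are a set $Y\subset\Omega\cap\mathbb Z^s$ and neurons $(g_y)_{y\in Y}$ of widths in $[R,L]$, with $g_y$ supported within $L/4$ of a tile of $\Omega$ containing $y$, such that:*

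1) *For any data $(\xi_y)_{y\in Y}$ there is exactly one sequence $c$ for which $v=\sum c_yg_y$ satisfies $u_y(v)=\xi_y$ on $Y$. The map $\xi\mapsto c$ is polynomially bounded on $\ell^p$.*

2) *If $v$ interpolates $F\in C^m$ on $Y$, then for every tile $Q$*

$$\|F-v\|_{1,Q}\lesssim\|F\|_{L,Q^*},\qquad\text{and}\qquad\|F-v\|_{1,Q}\lesssim R^{-m}\|F\|_{L,Q^*}\quad\text{if }Q\subset\Omega .$$

*If $\Omega$ is $M\mathbb Z^s$-periodic, the construction can be made periodic too.*

**Proof.** We start with a standard quasi-interpolation estimate, compare [2, 13]. Since $\int b\ne0$, convolution with $b$ has an inverse $P(\partial)$ of order less than $m$ on the polynomials of degree less than $m$. For $w\ge R$,

$$\Big\|G-\sum_{y\in\mathbb Z^s}w^{-s}\,(P(w\partial)G)(y)\;b_R\Big(\frac{\cdot-y}{w}\Big)\Big\|_w\le CR^{-m}\|G\|_{Rw}. \tag{6}$$

To see this, let $\|G\|_{Rw}=1$ and take the Taylor polynomial of degree $m-1$ at a point $x$. By Poisson summation and the rapid decay of $\hat b$, this polynomial is reproduced near $x$ up to any power of $1/R$. The scaled derivatives of the remainder at $y$ are $O(R^{-m}(1+|y-x|/w)^m)$. Summing against the rapidly decreasing kernel gives (6).

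Colour the tiles $1,\dots,2^s$ by the parity of $j$. Let $\Omega_i$ be the union of the tiles of $\Omega$ of colour at most $i$, and put $w_i=LR^{-3i}$.

Let $Q\subset\Omega$ have colour $i$, and set $\delta=w_{i-1}/R$. Choose a cutoff $\chi$ with $\|\chi\|_\delta\le C$, supported within $3\delta$ of $Q$ and at distance at least $\delta$ from $\Omega_{i-1}$. We require $\chi=1$ at all points within distance $1$ of $Q$ that are at least $3\delta$ from $\Omega_{i-1}$.

Form the matrix $(u_y(g))$, where $y\in Q\cap\mathbb Z^s$ and $g$ runs over the neurons of width $w_i$ centred in $\mathbb Z^s\cap\operatorname{supp}\chi$. It has $\lesssim1$ rows and columns. Select points and neurons by Lemma 3 with $\eta=R^{-m}$, making periodic choices when $\Omega$ is periodic.

Neurons of colour $i$ vanish within distance $1$ of $\Omega_{i-1}$ and of the other tiles of colour $i$. So no point is selected twice, and the interpolation problem is solved colour by colour, one tile at a time. This proves 1). It also shows that $v|_Q$ depends only on data within $(2^s+1)L$ of $Q$. After multiplying $F$ by a cutoff, we may therefore assume $\|F\|_L\le1$ in 2).

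Let $F_i$ be the residual after colour $i$. We claim that

$$\|F_i\|_{w_i}\lesssim1,\qquad |u_y(F_i)|\lesssim R^{-m}\quad(y\in\Omega_i\cap\mathbb Z^s). \tag{7}$$

This holds for $i=0$. Assume it for $i-1$. Lemma 2 with $k=m-1$ shows that $F_{i-1}$ has $\|\cdot\|_\delta$-norm $\lesssim R^{-m}$ within $3\delta$ of $\Omega_{i-1}$. Thus $|u_y((1-\chi)F_{i-1})|\lesssim R^{-m}$ for $y\in Q$.

Apply (6) to $\chi F_{i-1}$. The data on $Q$ then take the form $Ac+\xi'$ with $\|c\|_{\ell^1}\lesssim1$ and $\|\xi'\|_{\ell^1}\lesssim R^{-m}$. Lemma 3 gives (7), since the data on $\Omega_{i-1}$ are unchanged.

Now 2) follows from (7) for $i=2^s$ and Lemma 2 with $\delta=1$, $w=R$, $k=m-1$. □

## 3. Interpolation near a coarse node

Let $\mathbf e$ range over the coordinate vectors and their negatives. By Fubini's theorem, we can fix points $x_{\mathbf e}$ with

$$b(x_{\mathbf e})\ne0,\qquad \int_{\mathbb R} b(x_{\mathbf e}+t\mathbf e)\,dt\ne0 .$$

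We first need an interpolation result on a line.

**Lemma 5.** *For each $\mathbf e$ there is a nonzero periodic sequence $\zeta_i\in\{0,\pm1\}$ of mean zero, depending only on $b$ and $\mathbf e$, with the following property. Let $\varrho\ge R^3$, and let $J$ be the set of indices with $\zeta_i\ne0$ in an interval of length at most $R^8$. Let*

$$\mu=\sum_{i\in J}\lambda_i\,u_{z+i\varrho\mathbf e},\qquad 2\le\zeta_i\lambda_i\le4 .$$

*Then there are $|J|-1$ neurons annihilated by $\mu$, of widths comparable to $\varrho$ and supported within $CR\varrho$ of the nodes. Their span interpolates any data $\xi$ with $\sum\lambda_i\xi_i=0$, with coefficients $\lesssim\|\xi\|_{\ell^\infty}$.*

**Proof.** Put $h(t)=b(x_{\mathbf e}+t\mathbf e)$. For a large integer $T$, let $\zeta_i\ne0$ exactly when $i\equiv0,1\pmod T$. The gaps between nodes are then alternately short and long. For each kind of gap we choose $x_0<y_0$ with $|h(x_0)|=|h(y_0)|=:4\tau>0$.

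- For short gaps, start at a maximum of $|h|$ and take the nearest point on each side where $|h|$ has half that value.
- For long gaps, maximize $(y-x)^A\min(|h(x)|,|h(y)|)$ over $x\le y$, with $A$ large. The two moduli are equal, since otherwise one endpoint could be moved outward.

Let $x_1<x_0$ and $y_1>y_0$ be the nearest points where $|h|=\tau$. For $(x,y)\in[x_1,x_0]\times[y_0,y_1]$, place a neuron with profile $h$ along the line so that the ends of the gap correspond to $x$ and $y$. Let $h_d$ be the larger of the values of $|h|$ at the $d$-th nodes beyond the two ends. We can arrange that

$$\sum_{d\ge1}d\,h_d\le\tau/20 . \tag{8}$$

For short gaps this holds when $T$ is large, by the decay of $h$. For long gaps maximality gives $h_d\le4\tau(1+d/T)^{-A}$, so (8) holds when $A$ is chosen large after $T$. Truncation preserves these bounds. By (5), replacing point values by the $u_y$ adds $O(R^2/\varrho)$.

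Choose the signs so that $\zeta_ih(x_0)$ and $\zeta_{i'}h(y_0)$ have opposite signs across each gap $(i,i')$. Then $\zeta$ has period $2T$. It changes sign across every short gap, so its mean is zero.

At $(x_0,y_1)$ the left end contributes at least $8\tau$ in modulus to $\mu$, the right end at most $4\tau$, and everything else less than $\tau$. At $(x_1,y_0)$ the ends exchange roles. By continuity, $\mu$ annihilates one of these neurons. Choose one for each gap.

For each gap, consider the partial sum of $\mu$ over the nodes to its left. Apply these functionals to the chosen neurons. The diagonal entries exceed $\tau$ in modulus. Since each neuron has total sum zero, (8) bounds the sum of the other moduli in each column by $\tau/2$. The inverse matrix is therefore bounded on $\ell^1$. Data with total sum zero are determined by their partial sums, and the lemma follows. □

The following lemma is the core of the construction.

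**Lemma 6.** *There is $\gamma\in(0,r)$, depending only on $s,p,r$, such that the following holds for arbitrarily large $\nu$, provided $m$ and then $R$ are large enough. There are a mask $(a_y)_{y\in S}$ and $|S|-1$ neurons $\psi_j$, with widths in $[H,M]$ and supports in $Q(0,M/3)$, such that, with $U=\sum a_yu_y$:*

1) *$U(\psi_j)=0$. Any data $\xi$ on $S$ with $\sum a_y\xi_y=0$ are interpolated by exactly one combination of the $\psi_j$, with coefficients $O(M^\kappa\|\xi\|_{\ell^\infty})$.*

2) *$\|a\|_{\ell^{p'}}\lesssim M^{r-s/p-3\gamma}$, and $|U(f)-f(0)|\le CR^{-1}\|f\|_{W,Q(0,M)}$.*

3) *If $\|f\|_{W,Q(0,M)}\le1$, $U(f)=0$, and $v$ is the interpolant of $f$ from 1), then*

$$\big\|\big(\|f-v\|_{H,Q(y,H)}\big)_{y\in S}\big\|_{\ell^p}\lesssim M^{s/p-r-3\gamma}.$$

**Proof.** Uniqueness in 1) will follow from existence by counting dimensions.

**Case 1: $r>s/p$.** Choose an integer $k\ge1$ and $\vartheta\in(0,1)$ with

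$$\vartheta k<r-s/p<\vartheta k+1. \tag{9}$$

Put $w=M^\vartheta$, so that $RH\le w\le W/R$ for large $\nu$. Let $S=\{H\alpha:|\alpha|\le k\}$.

The jets of order $k$ at $0$ of the translates of $b$ span $\mathbb R^{|S|}$, because $P(\partial)b=0$ forces $P=0$. Choose a basis of such jets. Some functional $\lambda^0=(\lambda^0_\alpha)$ of the dual basis has $\lambda^0_0\ne0$, and we rescale it so that $\lambda^0_0=1$. The other $|S|-1$ jets span its kernel. Let $\psi_j$ be the corresponding translates of $b_R$, dilated by $w$.

For $\lambda$ with $\lambda_0=1$ and $|\lambda-\lambda^0|\le1$, define $a$ by

$$\sum a_yf(y)=\sum_{|\alpha|\le k}\lambda_\alpha(w/H)^{|\alpha|}\Delta_H^\alpha f(0),$$

where $\Delta_H$ denotes forward differences of step $H$. Then $\|a\|_{\ell^1}\le Cw^k$, and (3) holds with $k_0=k$. For the resulting $u$, put

$$D_\alpha f=(w/H)^{|\alpha|}u(\Delta_H^\alpha f)=w^{|\alpha|}\partial^\alpha f(0)+O\big((H/w)\|f\|_{w,Q(0,w)}\big).$$

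Thus $U=\lambda\cdot D$. The vectors $D\psi_j$ are uniformly independent, and their normalized annihilator is $\lambda^0+O(1/R)$. It depends continuously on $\lambda$. By Brouwer's theorem we can choose $\lambda$ equal to this annihilator. This gives 1), since $Df$ and the data on $S$ determine each other.

If $\|f\|_{W,Q(0,M)}\le1$, then $\|f-f(0)\|_{w,Q(0,w)}=O(w/W)$. Hence $U(f)=f(0)+O(w/W)$. If also $U(f)=0$, then $Df$ and the coefficients of $v$ are $O(w/W)$. Lemma 2 gives

$$\|f-v\|_{H,Q(0,(k+1)H)}\le C(H/w)^{k+1}w/W\lesssim M^{-\vartheta k-1}.$$

By (9), 2) and 3) hold for a small $\gamma$.

**Case 2: $0<r\le s/p$.** Fix an integer $t>s+r$, and let $n$ be the least integer with $r(n+t)>ts/p$. Then $n\ge1$ and

$$ts/p<r(n+t)<ts/p+t-s. \tag{10}$$

For a large integer $\nu_0$, put

$$B=R^{\nu_0},\quad N=B^s,\quad K=s\nu_0,\quad \varrho_j=B^t(BR^9)^j,\quad \epsilon_j=R^{-9}N^{-(j-1)/p}.$$

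We take $M=R^3\varrho_n$, that is, $\nu=\nu_0(n+t)+9n+3$, and we assume $\varrho_0\ge RH$.

The mask is built in $n$ generations. Generation $j$ consists of $N$ copies of generation $j-1$, joined by lines of very light nodes. In Steps 1–4 we fix $1\le j\le n$ and write $\varrho=\varrho_{j-1}$ and $\epsilon=\epsilon_j$.

*Step 1: points in the tail of $b$.* Consider the points $x_{\mathbf e}+x'-c\mathbf e$, with $x'\perp\mathbf e$ and $|x'|\le1/R$, at which $|b_R|\ge\epsilon$. Let $P_{\mathbf e}$ be one with the largest $c=c_{\mathbf e}$. Then $|b_R(P_{\mathbf e})|=\epsilon$ and $1/C\le c\le R$.

We have $|b_R|\le\epsilon$ on a cube of side $1/R$ touching $P_{\mathbf e}$. Compare $b_R$ with a Taylor polynomial of a fixed degree $d\ge m$ for which $R^{-d}\le\epsilon$. Equivalence of norms on polynomials gives

$$\|b_R\|_{1/R,\,Q(P_{\mathbf e},2/R)}\le C\epsilon. \tag{11}$$

Let $h(\tau)=b_R(P_{\mathbf e}+\tau\mathbf e)$. The choice of $x_{\mathbf e}$ gives $|\int h|\ge1/C$. Also $\int_{-\infty}^0|h|\le\epsilon R$ and $|h(\tau)|\le C(1+|\tau-c|)^{-2}$. So for a large $\Lambda\geq 2$, independent of $R$, the interval $I=[c/\Lambda,c\Lambda]$ satisfies

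$$\Big|\int_Ih\Big|-\int_{\mathbb R\setminus I}|h|\ge1/C. \tag{12}$$

*Step 2: the mask.* We define combinations $U^{(j)}$ of the $u_y$, starting with $U^{(0)}=u_0$. Their coefficients will not depend on $u$.

List the points of $R^8\varrho\{0,\dots,B-1\}^s$ as $z_1,\dots,z_N$, so that consecutive points are grid neighbours. Let $U_k$ be the translate of $U^{(j-1)}$ to $z_k$. If $z_{k+1}=z_k+R^8\varrho\mathbf e$, put

$$\mu_k=\epsilon\sum_{R^2\le i\le R^8-R^2}(3\zeta_i+\sigma_i|\zeta_i|)\,u_{z_k+i\varrho\mathbf e},$$

with $\zeta$ from Lemma 5. Here $\sigma_i=(-1)^d$ if

$$\frac{i}{c_{\mathbf e}R^3}\quad\text{or}\quad\frac{R^8-i}{c_{-\mathbf e}R^6}\quad\text{lies in}\quad[\Lambda^{2d-1},\Lambda^{2d+1}),\qquad 0\le d\le2K+1,$$

and $\sigma_i=0$ otherwise. Set $\mu_0=\mu_N=0$.

Let $U^{(j)}$ be the multiple of $\sum U_k+\sum\mu_k$ whose coefficients sum to $1$. The factor is $N^{-1}(1+O(1/R))$. By induction, the coefficients have $\ell^1$-norm $O(1)$ and the nodes lie in $Q(0,\varrho_j/4)$.

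The coefficients of $U=U^{(n)}$ form a mask with $k_0=1$, which now defines $u$. Since $W=R\varrho_n$, the second estimate in 2) holds. Step 4 will add nodes of weight zero to $S$, which does not change $u$.

*Step 3: neurons linking a copy to a line.* Let $\mathbf e$ point from $z_k$ to $z_{k+1}$ (type $+$, $\omega=R^3$) or to $z_{k-1}$ (type $-$, $\omega=R^6$). For $\omega\varrho\le w\le\Lambda^{4K+2}\omega\varrho$, define the *link*

$$g_w(x)=b_R\big(P_{\mathbf e}+(x-z_k)/w\big)\big/b_R(P_{\mathbf e}).$$

It is supported within $CR\omega\varrho$ of $z_k$, so only $\mu_{k-1}$, $U_k$ and $\mu_k$ act on it. By (11),

$$g_w(z_k)=1,\qquad\|g_w\|_{w/R,\,Q(z_k,2w/R)}\le C,\qquad U_k(g_w)=1+O(1/R). \tag{13}$$

On either line at $z_k$, let $G_i$ be the value of $\epsilon u_y(g_w)$ at distance $i\varrho$ from $z_k$. Since $\zeta$ is periodic with mean zero, two summations by parts bound the contribution of the terms $3\zeta_i$ by

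$$C\Big(|G_{R^2}|+\sum_i|\Delta^2G_i|\Big)\le C(\epsilon+R\omega\cdot\omega^{-2})=O(1/R).$$

Next consider the terms $\sigma_i$ on the line that does not have direction $\mathbf e$. For type $+$ they lie outside the support of $g_w$. For type $-$ those in the support lie within $CR^4\varrho$ of $z_k$, and they contribute $O(\epsilon R^4)$ by (13). Therefore

$$\mu_{k-1}(g_w)=O(1/R)\ \text{ for type }+,\qquad \mu_k(g_w)=O(1/R)\ \text{ for type }-. \tag{14}$$

On the line with direction $\mathbf e$, we have $G_i=\pm h(i\varrho/w)+O(1/w)$, with a fixed sign. Take $w=\Lambda^{2d}\omega\varrho$. The $d$-th interval in the definition of $\sigma$ then corresponds to $i\varrho/w\in I$. Comparing sums with integrals and using (12), we see that the terms $\sigma_i$ contribute at least $\omega/C$ in modulus, with a sign that alternates with $d$. All other contributions are $O(1)$.

By continuity, there are widths

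$$w_i\in(\Lambda^{4i}\omega\varrho,\ \Lambda^{4i+2}\omega\varrho),\qquad 0\le i\le K,$$

whose links are annihilated by $U^{(j)}$. Denote these links by $g_i^\pm$.

The widths are separated, so Richardson extrapolation provides $\beta_i^\pm=O(1)$ with $\sum_i\beta_i^\pm=1$ and $\sum_i\beta_i^\pm w_i^{-d}=0$ for $1\le d\le K$. Put $D_k=Q(z_k,(K+3)\varrho)$. Taylor's formula and (13) give

$$\Big\|\sum_i\beta^\pm_ig_i^\pm-1\Big\|_{\varrho,D_k}\le CR^{-2(K+1)}\le C/N. \tag{15}$$

*Step 4: interpolation in one generation.* Call $y=z_k+\varrho((1,\dots,1)+\alpha)$, $|\alpha|\le K$, the *test points* of $z_k$, and put $V_y=u_y-U_k$. Apply Lemma 3 with $\eta=1/N$ to the matrix

$$\big(V_y(g_i^\pm-g_0^\pm)\big),\qquad 1\le i\le K,$$

with columns of both types. It has $O(1)$ entries. Add the selected test points to $S$. Retain $g_0^\pm$ and the links of the selected columns. Write $\mathcal If$ for the combination of the selected differences that has the same $V_y$-values as $f$ at the selected points.

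Since $V_y(1)=0$, (15) shows that $(V_y(g_0^\pm))_y$ is a bounded combination of columns, up to $O(1/N)$. By Lemma 3, $\phi^\pm=g_0^\pm-\mathcal Ig_0^\pm$ has bounded coefficients, and

$$V_y(\phi^\pm)=O(1/N)\quad\text{at all test points}. \tag{16}$$

These values are zero at the selected points.

Define

$$\Sigma_k^-=\sum_{i<k}(U_i+\mu_i),\qquad \Sigma_k^+=\Sigma_k^-+U_k .$$

Both functionals annihilate the links at all other $z_{k'}$. By (13) and (14), the pair $(\Sigma_k^+,\Sigma_k^-)$ takes the value $(1,0)+O(1/R)$ on each $g_i^+$ and $(0,-1)+O(1/R)$ on each $g_i^-$. The same holds for $\phi^+$ and $\phi^-$.

Suppose now that $U^{(j)}(f)=0$ and $\|f\|_{\varrho_j,Q(0,\varrho_j)}\le C$. Then $\Sigma_k^\pm(f)=O(N)$. By Lemma 3, $\mathcal If$ has coefficients $O(N)$, while $V_y(\mathcal If)=O(1)$ at all test points. So there are $c^\pm=O(N)$ such that

$$v_k=\mathcal If+c^+\phi^++c^-\phi^-\qquad\text{satisfies}\qquad\Sigma_k^\pm(v_k)=\Sigma_k^\pm(f).$$

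At $z_1$ and $z_N$ only one type of link occurs. The other equation then holds automatically, because $\Sigma_1^-=0$ and $\Sigma_N^+$ is a multiple of $U^{(j)}$.

It follows that $f-\sum v_k$ is annihilated by every $U_k$, every $\mu_k$, and $u_y$ at every selected test point. Its data on the lines are $O(N/\epsilon)$. We interpolate them by Lemma 5, whose neurons do not meet the cubes $D_k$ or the other lines. The total interpolant $v$ of this generation satisfies

$$\|v\|_\varrho\lesssim N/\epsilon. \tag{17}$$

Near the copies it is much smaller. By (16), $V_y(v_k)=O(1)$ at all test points, and $U_k(v_k)=U_k(f)=O(1)$. Hence $u_y(v_k)=O(1)$ at all test points. Also $\|v_k\|_{R^2\varrho,D_k}=O(N)$ by (13). Lemma 2 with degree $K<m$ yields

$$\|f-v\|_{\varrho,D_k}\le C(1+R^{-2(K+1)}N)\le C. \tag{18}$$

This generation uses one neuron fewer than it has functionals. Indeed, the $N-1$ lines each lack one neuron, the $N$ functionals $U_k$ come with $2N-2$ links $g_0^\pm$, and the selected points and columns are equal in number.

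*Step 5: descent through the generations.* By (18), Step 4 can be repeated for $f-v$ in each copy, from $j=n$ down to $j=1$. The neurons used inside a copy are supported in $Q(z_k,\varrho/2)$ and annihilated by $U_k$. So they are annihilated by $U$ and do not disturb earlier interpolation conditions.

Altogether there are $|S|-1$ neurons. The same algorithm applies to arbitrary data with $\sum a_y\xi_y=0$, and each of its $n$ stages has norm $O(M^\kappa)$. This proves 1).

There are $O(N^n)$ nodes that are not on lines, with weights $O(N^{-n})$. Generation $j$ has at most $R^8N^{n-j+1}$ line nodes, with weights $O(\epsilon_jN^{-(n-j+1)})$. The choice of $\epsilon_j$ gives

$$\|a\|_{\ell^{p'}}\le CN^{-n/p}=CB^{-sn/p}.$$

Let $F$ be the final residual. By (17) and (18), $\|F\|_{\varrho_0,Q(y,H)}$ is $\lesssim N/\epsilon_j$ at line nodes of generation $j$, and $O(1)$ at the other nodes. Since $u_y(F)=0$, Lemma 2 with degree $0$ gains a factor $H/\varrho_0$. Thus

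$$\big\|\big(\|F\|_{H,Q(y,H)}\big)_{y\in S}\big\|_{\ell^p}\lesssim N^{1+n/p}/\varrho_0=B^{s+sn/p-t}.$$

Finally, $B^{n+t}\le M\lesssim B^{n+t}$. The two inequalities in (10) therefore give 2) and 3) for a small $\gamma$. □

## 4. Expansion and approximation on $\mathbb R^s$

Take the mask of Lemma 6. Let $\Omega$ be the union of the tiles at distance at least $L$ from $S+M\mathbb Z^s$. Apply Lemma 4, and put

$$Z=Y\cup(S+M\mathbb Z^s),\qquad\psi_0=b_R(\cdot/W).$$

Then $U(\psi_0)=1+O(1/R)$. Let $\mathcal G$ consist of the neurons

$$g_y\ \ (y\in Y),\qquad\psi_j(\cdot-Mz)\ \ (j\ge1,\ z\in\mathbb Z^s),\qquad\psi_0(\cdot-Mz)\ \ (z\in\mathbb Z^s\setminus Z).$$

This family is $M^2\mathbb Z^s$-periodic, with at most $M^{2s}$ members per period. By (4), every $f\in\mathcal G$ satisfies

$$u_z(f(M\cdot))=0\qquad(z\in Z). \tag{19}$$

For $f\in C^m$, put $\|f\|_X=\|(\|f\|_{1,Q(k,1)})_{k\in\mathbb Z^s}\|_{\ell^p}$.

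**Lemma 7.** *The integers $\nu$ and $m$ can be fixed so that the following holds for large $R$. If $\|f\|_X<\infty$ and (19) holds, there is exactly one choice of coefficients for which a combination $If$ of $\mathcal G$ interpolates $f$ on $Z$. The coefficient map $X\to\ell^p$ is polynomially bounded, and*

$$\|f-If\|_X\le CM^{s/p-r-2\gamma}\|f(M\cdot)\|_X .$$

**Proof.** First interpolate on each $Mz+S$ by Lemma 6. If $z\notin Z$, begin by subtracting the multiple of $\psi_0(\cdot-Mz)$ that makes $u_z(f(M\cdot))$ vanish. Call the residual $F$. Then interpolate $F$ on $Y$ by Lemma 4, which does not change the data on $S+M\mathbb Z^s$. This triangular procedure gives existence, uniqueness and the polynomial bound.

Put $A_z=\|f\|_{M,Q(Mz,M)}$, so that $\|(A_z)\|_{\ell^p}=\|f(M\cdot)\|_X$. If a tile $Q$ is not in $\Omega$, then $Q^*\subset Q(Mz+y,H)$ for some $z$ and some $y\in S$. Each node accounts for $O(1)$ such tiles. By Lemmas 4 and 6, these tiles contribute $\lesssim M^{s/p-r-3\gamma}\|(A_z)\|_{\ell^p}$.

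For the tiles of $\Omega$, part 1) of Lemma 6 bounds $\|F\|_{L,Q^*}$ by $CM^\kappa$ times the nearby $A_z$. They therefore contribute $\lesssim R^{-m}M^\kappa\|(A_z)\|_{\ell^p}$.

Choose $\nu$ so that all factors $R^\kappa$ hidden in $\lesssim$, here and in Lemma 6, are at most $M^\gamma$. Then choose $m$ large. □

We can now prove the main result. In its statement, neurons are formed from $b$ itself, and $c_l$ denotes the sequence of coefficients of level $l$ in (2).

**Theorem 1.** *Let $b$ be a real Schwartz function on $\mathbb R^s$ with $\int b\ne0$. Let $r>0$ and $1\le p\le\infty$. There are $\gamma\in(0,r)$, an integer $M\ge2$ and finite sets $\Phi,\Psi$ of neurons with the following property.*

*For $|r'-r|\le\gamma$ and $1\le q\le\infty$, the series (2) defines an isomorphism from the space of sequences with*

$$\|c\|=\big\|\big(M^{l(r'-s/p)}\|c_l\|_{\ell^p}\big)_{l\ge0}\big\|_{\ell^q}<\infty$$

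*onto $B^{r'}_{p,q}(\mathbb R^s)$. The sums over $k$ converge locally uniformly, and the sum over $l$ converges in $L^p$. In particular, for $p,q<\infty$ the neurons in (2) form an unconditional basis of $B^{r'}_{p,q}(\mathbb R^s)$.*

**Proof.** Put $|f|_l=M^{l(r'-s/p)}\|f(M^{-l}\cdot)\|_X$, and let

$$\|f\|_*=\inf\Big\{\big\|(|f_l|_l)_{l\ge0}\big\|_{\ell^q}:\ f=\sum_l f_l\ \text{in }L^p\Big\}.$$

Since $0<r'<m$, this is an equivalent norm on $B^{r'}_{p,q}$. One inequality follows from $(L^p,W^m_p)_{r'/m,q}=B^{r'}_{p,q}$, and the other from a Littlewood–Paley decomposition in base $M$; see [3]. We work with $\|\cdot\|_*$ throughout, so the equivalence constants play no role.

Level $0$ consists of the neurons $\psi_0(M(\cdot-z))$, $z\in Z$. Their interpolation matrix on $Z$ is $U(\psi_0)$ times the identity. Level $l\ge1$ consists of $g(M^l\cdot)$, $g\in\mathcal G$. The synthesis map $T_R$ of these truncated neurons is bounded by the definition of $\|\cdot\|_*$.

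Let $u_{l,y}(f)=u_y(f(M^{-l}\cdot))$. By (4),

$$u_{l,z}=\sum_{y\in S}a_y\,u_{l+1,Mz+y}.$$

The sets $Mz+S$ are disjoint. Hölder's inequality and Lemma 6 therefore give, for $j\ge l$,

$$M^{l(r'-s/p)}\|(u_{l,y}(f))_y\|_{\ell^p}\le C\big(\|a\|_{\ell^{p'}}M^{s/p-r'}\big)^{j-l}|f|_j\le C2^{l-j}|f|_j. \tag{20}$$

Since $Mz+S\subset Z$, (19) shows that $u_{l,z}$, $z\in Z$, annihilates every level above $l$.

*Existence.* Let $f=\sum f_l$ with $\|(|f_l|_l)\|_{\ell^q}\le1$. Put $t_{-1}=0$ and

$$t_l=\sum_{y\in\mathbb Z^s}\Big(\sum_{j>l}u_{l,y}(f_j)\Big)\theta(M^l\cdot-y),\qquad d_l=f_l+t_l-t_{l-1}.$$

By (20) and the inequality $|\cdot|_l\le CM^{r'}|\cdot|_{l-1}$, the $\ell^q$-norm of $(|d_l|_l)$ is polynomially bounded. Moreover $f=\sum d_l$, and $u_{l-1,z}(d_l)=0$ for all $z$ and all $l\ge1$.

Let $v_0$ be the interpolant of $d_0$ from level $0$, and put $e_0=d_0-v_0$. Let $I_l$ be the operator of Lemma 7 rescaled to level $l$. Define

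$$v_l=I_l(e_{l-1}+d_l),\qquad e_l=e_{l-1}+d_l-v_l .$$

Both $e_{l-1}$ and $d_l$ satisfy the rescaled condition (19). For large $R$, Lemma 7 gives

$$|e_l|_l\le\tfrac12|e_{l-1}|_{l-1}+CR^C|d_l|_l .$$

Hence the $\ell^q$-norm of $(|e_l|_l)$ is polynomially bounded, and so is the norm of the coefficients of the $v_l$. Since $\|e_l\|_{L^p}\to0$, we have $f=\sum v_l$.

*Uniqueness.* Suppose $T_Rc=\sum v_j=0$, where $v_j$ is the part of level $j$. We claim that $\sum_ju_{l,y}(v_j)=0$. This holds with $v_j$ replaced by $v_j*\phi_\delta$, for a mollifier $\phi_\delta$, because that series converges to zero in $C^m$. As $|v_j*\phi_\delta|_j\le C|v_j|_j$, (20) allows us to let $\delta\to0$ under the sum.

If $c_0,\dots,c_{l-1}$ vanish, the claim reduces to $u_{l,y}(v_l)=0$ for $y\in Z$. Uniqueness of interpolation gives $c_l=0$. Thus $T_R$ is invertible and $\|T_R^{-1}\|$ is polynomially bounded.

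*Removal of the truncation.* Let $T$ be obtained by replacing $b_R$ with $b$ in every neuron. Before rescaling, each level has at most $M^{2s}$ neurons per period, with widths in $[R^{-2},M]$. The rapid decay of $b$ gives $\|T-T_R\|=O(R^{-A})$ for every $A$.

Fix $R$ so large that $\|T-T_R\|\,\|T_R^{-1}\|<1$. All the estimates are uniform in $r'$ and $q$, so one $R$ suffices. Then $T$ is an isomorphism. The substitution $x\mapsto M^2x$ puts the system in the form (2). □

Let $V_n$ be the space of networks (2) that use only the levels $l\le n$, with coefficients in $\ell^p$. It has $O(M^{ns})$ neurons per unit volume. Let $S_nf\in V_n$ be the partial sum of (2), and put $E_n(f)=\inf_{v\in V_n}\|f-v\|_{L^p}$. From now on the system is fixed and constants may depend on it.

**Theorem 2.** *For the system of Theorem 1 and $f\in B^r_{p,\infty}$,*

$$\|f-S_nf\|_{L^p}\le CM^{-nr}\|f\|_{B^r_{p,\infty}}.$$

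*Moreover, for $0<t\le r$ and $1\le q\le\infty$, a function $f\in L^p$ belongs to $B^t_{p,q}$ if and only if $(M^{nt}E_n(f))_n\in\ell^q$.*

**Proof.** The $L^p$-norm of level $l$ is at most $CM^{-ls/p}\|c_l\|_{\ell^p}$. Summing over $l>n$ proves the Jackson inequality, both for $r$ and for $r_1=r+\gamma$.

For $v\in V_n$, Theorem 1 at these two indices and the interpolation inequality give

$$\|v\|_{B^{r_1}_{p,\infty}}\le CM^{n\gamma}\|v\|_{B^r_{p,\infty}}\le CM^{n\gamma}\|v\|_{L^p}^{\gamma/r_1}\|v\|_{B^{r_1}_{p,\infty}}^{r/r_1}.$$

This yields the Bernstein inequality $\|v\|_{B^{r_1}_{p,\infty}}\le CM^{nr_1}\|v\|_{L^p}$. Jackson and Bernstein inequalities of order $r_1$ identify the approximation space of order $t<r_1$ with $(L^p,B^{r_1}_{p,\infty})_{t/r_1,q}=B^t_{p,q}$; see [8, Chapter 7]. □

**Theorem 3.** *Let $b$ be as in Theorem 1.*

1) *If $b\ge0$ and $r\in\mathbb R$, then $H^r(\mathbb R^s)$ has a Riesz basis of normalized neurons if and only if $r>0$.*

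2) *For $r>0$, take $M,\Psi$ from Theorem 1 with $p=2$. Then the functions*

$$M^{ls/2}\big((-\Delta)^{r/2}\psi\big)(M^lx-k),\qquad\psi\in\Psi,\ l\in\mathbb Z,\ k\in\mathbb Z^s,$$

*form a Riesz basis of $L^2(\mathbb R^s)$.*

**Proof.** 1) Sufficiency is Theorem 1 with $p=q=2$. For $r\le0$, the isometry $(1-\Delta)^{r/2}:H^r\to L^2$ preserves nonnegativity. But $L^2$ has no Riesz basis $(e_j)$ of nonnegative functions, as shown by Powell and Spaeth [16].

To recall why, let $f$ be the indicator of the unit cube and $f_n=f\cos nx_1$. The numbers $\langle f_n,e_j\rangle$ tend to zero and are dominated by the square-summable sequence $\langle f,e_j\rangle$. This would force $\|f_n\|_{L^2}\to0$.

2) Put $D_nf=M^{n(s/2-r)}f(M^n\cdot)$. For Schwartz $f$, as $n\to\infty$,

$$\|D_nf\|_{H^r}\to\|(-\Delta)^{r/2}f\|_{L^2},\qquad\|D_nf\|_{H^{r-\gamma}}\to0 .$$

If $f$ is a finite combination of the $\psi(M^l\cdot-k)$, then $D_nf$ eventually uses only positive levels. Theorem 1 and the first limit give the Riesz bounds.

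For general Schwartz $f$, Theorem 1 at the index $r-\gamma$ shows that the level-zero coefficients of $D_nf$ tend to zero in $\ell^2$. So the distance from $(-\Delta)^{r/2}D_nf$ to the closed span of our system tends to zero. By dilation invariance this distance does not depend on $n$, and hence it is zero. The functions $(-\Delta)^{r/2}f$ are dense in $L^2$, which proves completeness. □

## 5. Examples and discussions

**Example 1.** Theorems 1–3 apply in every dimension to both explicit activations in [6]. These are the Gaussian and $\prod_i\phi(x_i)$, where $\phi(x)=\frac12\big((1+e^{-x-1})^{-1}-(1+e^{-x+1})^{-1}\big)$. They also apply to every $C^\infty$ compactly supported bell-shaped function.

For $p=q=\infty$, the Hölder–Zygmund class of order $r$ consists exactly of the networks (2) whose coefficients at level $l$ are $O(M^{-lr})$. The operators $S_n$ are projections. Accuracy is improved by adding neurons, while all earlier coefficients stay fixed.

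**Example 2.** Take the Gaussian and $r=2$ in Theorem 3. Then suitable translates and dilates of the Mexican hat $\Delta e^{-\|x\|_2^2}$ form a Riesz basis of $L^2(\mathbb R^s)$ in every dimension. For completeness of the usual one-dimensional Mexican hat system in $L^p$, see Bui and Laugesen [4].

On the line, let $\psi$ be any real Schwartz function whose first nonzero moment has order $n\ge1$. Then $\psi=b^{(n)}$ with $b$ as in Theorem 1. The operators $d^n/dx^n$ and $(-\Delta)^{n/2}$ differ by a unitary map commuting with translations and dilations. So translates and dilates of $\psi$ form a Riesz basis of $L^2(\mathbb R)$.

**Remark 1.** The bases of [12, 15] include spaces of smoothness zero, such as $L^2$. Theorem 3 shows that for nonnegative $b$, combining neurons cannot be avoided in $L^2$, although it can be avoided in $H^r$ for every $r>0$.

**Remark 2.** The system depends on $b$, $r$ and $p$. We do not claim that one system is a basis for all smoothness indices, and we do not treat nonsmooth or slowly decaying activations.

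**Remark 3.** The coefficients in (2) are bounded linear functionals of $f$, obtained from local interpolation and a Neumann series. Unlike those in [6], they are not single samples. The proof also gives a very large $M$, so the result is structural and is not offered as a numerical method.
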